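# Finite scalarizations of generalized ε-quasi solutions of convex set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear scalarizations are needed, in the worst case, to recognize a given generalized strict weak ε-quasi solution of a convex set optimization problem with $n$ variables and compact values in $\mathbb R^m$, $m\ge2$. The perturbation is a concave function $\psi$ of the Euclidean distance times an interior vector of the ordering cone. For $\psi(0)=0$, the answer is $k(n+1)-1$ if $\psi$ consists of $k$ affine pieces, and no finite number suffices otherwise. If the error may be multiplied by a constant, the answer is $n$, $2n+1$ or infinity. For $\psi(t)=t^\alpha$, $0<\alpha<1$, and Lipschitz problems with bounded feasible set, we find the optimal order of the error certified by $p$ scalarizations, and the order of the number needed to certify twice the original error.

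**Keywords:** set optimization, generalized ε-quasi solution, linear scalarization, vectorization, Helly's theorem

## 1 Introduction

Our starting point is the scalar problem
$$(\tilde{\mathcal P})\quad\begin{cases}\text{Minimize } f(x)\\ \text{subject to } x\in C\end{cases}$$
with $C\subset\mathbb R^n$ nonempty and $f:C\to\mathbb R$. Given $\varepsilon>0$ and a nonnegative function $\psi$, a point $\bar x\in C$ may be regarded as almost optimal when
$$f(\bar x)\le f(x)+\varepsilon\psi(\|x-\bar x\|)\quad\text{for all }x\in C.$$
The choices $\psi\equiv1$ and $\psi(t)=t$ give the two notions of Loridan [11]. Qiu's version of Ekeland's principle [13] provides such points for many other functions, like $\sqrt t$, $\ln(1+t)$ and $\arctan t$.

Generalized ε-quasi solutions of multiobjective problems were studied in [9]. Quasi solutions of vector problems were characterized in [7] by linear scalarization, under convexity assumptions. Gutiérrez, López and Martínez [8] carried these notions over to set optimization problems (SOPs) with the lower set less relation. Their existence theorem rests on one inclusion [8, Proposition 4.2]: a quasi solution of a single linear scalarization is, after any increase of the error, a quasi solution of the SOP. They do not discuss the converse.

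One scalarization does not recover all solutions of a convex SOP, even exact ones. Eichfelder and Rocktäschel [6] replaced an SOP by a multiobjective problem made of finitely many linear scalarizations. Eichfelder et al. [5] tested finitely many points of the objective value instead. They showed, under additional hypotheses, that $n+1$ points recover the exact weak solutions when the graph is convex. The two schemes are compared in [4]. These works, which are the closest to ours, concern exact solutions and constant errors. In those cases, and for $\psi(t)=t$, the perturbed objective remains convex and Helly's theorem applies directly. This is no longer so for a nonaffine concave $\psi$, and we know of no result for that case.

In this paper, we determine how the number of scalarizations depends on $\psi$. We consider convex SOPs with compact values in $\mathbb R^m$, $m\ge2$, as defined in Section 2. The perturbation is $\varepsilon\psi(\|x-\bar x\|)e$, where $\psi$ is concave and $e$ is interior to the ordering cone. The scalarizations may depend on $\bar x$, and all numbers refer to the worst problem in the class. For $\psi(0)=0$ we prove the following.

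- Without loss in the error, $k(n+1)-1$ scalarizations are necessary and sufficient if $\psi$ consists of $k$ affine pieces. Otherwise no finite number suffices.
- If the error may be multiplied by a constant depending on $\psi$ and $n$, the number is $n$ when $\psi$ is equivalent to $t$. It is $2n+1$ when $\psi$ is equivalent to $\min\{t,1\}$, and infinite in all other cases.
- Let $\psi(t)=t^\alpha$, $0<\alpha<1$, and $\varepsilon\le1$, and let the Lipschitz constant and the diameter of $C$ be at most one. Then $p$ scalarizations certify the error $\varepsilon^\theta$, and this is optimal up to a factor $48n$. Here
$$\theta=\frac{k}{k+\alpha}\ \text{ if } kn<p<(k+1)n,\qquad \theta=\frac{k-1+\alpha}{k-1+2\alpha}\ \text{ if } p=kn.$$
- For the same problems, the number needed to certify the error $2\varepsilon$ is $\min\{n,\varepsilon^{-2}\}\ln(2+1/(n\varepsilon^2))$, up to factors depending only on $\alpha$.

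All lower bounds use maps with compact convex graph, and they also hold for the more powerful point tests of [5].

Section 2 contains the notation and the solution sets. In Section 3, we prove the Helly-type lemmas behind the upper bounds and a construction behind the lower bounds. Section 4 treats scalarization with no loss or with a constant loss. Lastly, Section 5 deals with $\psi(t)=t^\alpha$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $|A|$ for the cardinality of $A$. We fix $n\ge1$, $m\ge2$, a solid pointed closed convex cone $D\subset\mathbb R^m$ and a vector $e\in\operatorname{int}D$. With $D^+$ the positive polar cone of $D$, the set
$$\Xi:=\{\xi\in D^+:\langle\xi,e\rangle=1\}$$
is compact and convex, of dimension $m-1$. For subsets of $\mathbb R^m$, $A\le^\ell_DB$ means $B\subset A+D$, and $A\ll^\ell_DB$ means $B\subset A+\operatorname{int}D$.

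We use Helly's theorem in the following form (see [3]). A family of convex sets in a $d$-dimensional affine space, either finite or consisting of compact sets, has a common point if every subfamily with at most $d+1$ members has one.

A map $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is $\ell$-convex (resp. $\ell$-osc) iff the set $\{(x,y):y\in F(x)+D\}$ is convex (resp. closed), see [8, Propositions 2.6 and 2.8]. We study the problem
$$(\mathcal P)\quad\begin{cases}\text{Minimize } F(x)\\ \text{subject to } x\in C\end{cases}$$
with $\emptyset\ne C\subset\operatorname{dom}F$. We call it *convex* if $C$ is closed and convex and $F$ is $\ell$-convex, $\ell$-osc, locally bounded and compact-valued. This holds if $F$ has compact convex graph and $C=\operatorname{dom}F$. All problems below are convex.

For $\xi\in\Xi$, the linear scalarization $F_\xi(x):=\inf_{y\in F(x)}\langle\xi,y\rangle$ is convex and lsc by [8, Proposition 4.1]. Given $\bar x\in C$ and a nonempty compact set $\Theta\subset\Xi$, we put
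$$g_\xi(x):=F_\xi(\bar x)-F_\xi(x),\qquad g_\Theta(x):=\min_{\xi\in\Theta}g_\xi(x),\qquad x\in C.$$
These functions are concave and usc on $C$ and vanish at $\bar x$. Since $F$ is compact-valued, $g_\xi(x)$ is continuous in $\xi$.

A *gauge* is a continuous concave function $\psi:[0,+\infty)\to[0,+\infty)$ with $\psi(t)>0$ for $t>0$. Such a function is nondecreasing, and $\psi(t)/t$ is nonincreasing. Two gauges are *equivalent* if each is bounded by a multiple of the other.

**Definition 2.1** *Let $\psi$ be a gauge, $\varepsilon>0$ and $p\ge1$ an integer. For $\bar x\in C$ we write:*

- *$\bar x\in \mathrm Q(\psi,\varepsilon)$ if no $x\in C$ satisfies $F(x)+\varepsilon\psi(\|x-\bar x\|)e\ll^\ell_DF(\bar x)$.*
- *$\bar x\in \mathrm S_p(\psi,\varepsilon)$ if there is $\Theta\subset\Xi$ with $1\le|\Theta|\le p$ such that $g_\Theta(x)\le\varepsilon\psi(\|x-\bar x\|)$ for all $x\in C$.*
- *$\bar x\in \mathrm T_p(\psi,\varepsilon)$ if there is $Y\subset F(\bar x)$ with $1\le|Y|\le p$ such that no $x\in C$ satisfies $F(x)+\varepsilon\psi(\|x-\bar x\|)e\ll^\ell_DY$.*

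**Remark 2.2** 1. $\mathrm Q(\psi,\varepsilon)$ is the set $\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)$ of generalized strict weak ε-quasi $\ell$-solutions of [8], for $\mathcal A=(\{e\},\psi(\|\cdot\|))$.

2. The sets $\mathrm S_1$ are those of [8, Proposition 4.2]. The sets $\mathrm S_p$ and $\mathrm T_p$ adapt the schemes of [6] and [5], respectively.

3. All three sets grow with the function $\varepsilon\psi$.

We relate the three notions.

**Lemma 2.3** *A point $\bar x\in C$ belongs to $\mathrm Q(\psi,\varepsilon)$ iff $g_\Xi(x)\le\varepsilon\psi(\|x-\bar x\|)$ for all $x\in C$. Moreover, $\mathrm S_p(\psi,\varepsilon)\subset \mathrm T_p(\psi,\varepsilon)\subset \mathrm Q(\psi,\varepsilon)$.*

*Proof* For $x\in C$, $y\in\mathbb R^m$ and $a\in\mathbb R$, we have
$$y\in F(x)+ae+\operatorname{int}D\iff\langle\xi,y\rangle-F_\xi(x)>a\ \text{ for all }\xi\in\Xi.\tag{1}$$
The direct implication is clear. If $y$ lies outside the open convex set on the left, a separating functional can be normalized to lie in $\Xi$, and it violates the right-hand side.

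Each $\xi\in\Xi$ attains the value $F_\xi(\bar x)$ at some $y_\xi\in F(\bar x)$. Hence, by (1), $F(x)+ae\ll^\ell_DF(\bar x)$ iff $g_\Xi(x)>a$. The first inclusion follows by taking $Y=\{y_\xi:\xi\in\Theta\}$, and the second is immediate. □

## 3 Finite scalarizations

In the proofs, we translate the problem so that $\bar x=0$. Part (a) of the next lemma is classical (see [10]). Part (b) is a Helly-type counterpart of the Fenchel–Bunt refinement of Carathéodory's theorem for connected sets (see [3]). We prove both for completeness.

**Lemma 3.1** *Let $\bar x=0$ and let $u:\mathbb R^n\to\mathbb R$ be convex.*

*(a) If $g_\Xi\le u$ on a closed convex set $C'\subset C$, then $g_\Theta\le u$ on $C'$ for some $\Theta$ with $|\Theta|\le n+1$.*

*(b) If $g_\Xi\le u$ on $C$ and $u(0)=0$, then $g_\Theta\le u$ on $C$ for some $\Theta$ with $|\Theta|\le n$.*

*Proof* (a) For $j\in\mathbb N$, the compact convex sets $\{x\in C'\cap j\mathbb B:g_\xi(x)\ge u(x)+1/j\}$, $\xi\in\Xi$, have no common point. By Helly's theorem, the same holds for $n+1$ of them, with indices $\xi^j_0,\dots,\xi^j_n$. Up to subsequences, $\xi_i^j\to\xi_i$. For fixed $x\in C'$ and large $j$, we have $\min_ig_{\xi^j_i}(x)<u(x)+1/j$. Taking the limit gives the result.

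(b) Let $U_\xi:=\{x\in C:g_\xi(x)>u(x)\}$ and $K_\xi:=\{\lambda x:\lambda>0,\ x\in U_\xi\}$. Each $K_\xi$ is a convex cone not containing $0$, and the condition $v\in K_\xi$ is open in $\xi$. By concavity, $\lambda U_\xi\subset U_\xi$ for $\lambda\in(0,1]$. So finitely many sets $U_\xi$ meet iff the corresponding cones do.

Suppose that the assertion fails. Then any $n$ of the cones meet. The set
$$Z:=\{(\xi_0,\dots,\xi_n)\in\Xi^{n+1}:K_{\xi_0}\cap\dots\cap K_{\xi_n}\ne\emptyset\}$$
is open and contains the diagonal, and $Z\ne\Xi^{n+1}$ by (a). We show that its complement is open, which contradicts the connectedness of $\Xi^{n+1}$.

Take $(\xi_0,\dots,\xi_n)\notin Z$, vectors $v_i\in\bigcap_{j\ne i}K_{\xi_j}$ and any nontrivial relation $\sum_ic_iv_i=0$. If both signs occur, then $\sum_{c_i>0}c_iv_i=\sum_{c_i<0}|c_i|v_i$ lies in every $K_{\xi_j}$, because one of the two sums omits $v_j$. This is impossible. If only one sign occurs and $c_j=0$, then $0\in K_{\xi_j}$, which is also impossible.

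Hence, in every nontrivial relation, all coefficients are nonzero and have the same sign. It follows that the $v_i$ span $\mathbb R^n$, and that every vector is a nonnegative combination of them that omits some $v_j$.

For $(\xi_0',\dots,\xi_n')$ near $(\xi_0,\dots,\xi_n)$, we still have $v_i\in K_{\xi'_j}$ for $i\ne j$. If $v$ belonged to all the $K_{\xi_j'}$, we could write $-v=\sum_{i\ne j}c_iv_i$ for some $j$, with $c_i\ge0$. This would give $0\in K_{\xi_j'}$, a contradiction. □

We now show that a single scale $r$ costs $n$ scalarizations, unless $n+1$ of them settle all larger scales at once.

**Lemma 3.2** *Let $\bar x=0\in \mathrm Q(\psi,\varepsilon)$ and $r>0$. One of the following holds.*

*(a) There is $\Theta$ with $|\Theta|\le n$ such that $g_\Theta(x)\le\varepsilon\psi(r)\max\{1,\|x\|/r\}$ for all $x\in C$.*

*(b) There is $\Theta$ with $|\Theta|=n+1$ such that $g_\Theta\le\varepsilon\psi(r)$ on $C$. In addition:*

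- *(i) $g_\Xi$ attains its maximum over $C$ at a point of $r\mathbb B$;*
- *(ii) for each convex set $A\subset C$ disjoint from $r\mathbb B$, there is $\Theta'\subset\Theta$ with $|\Theta'|=n$ and $g_{\Theta'}\le\varepsilon\psi(r)$ on $A$.*

*Proof* Let $a$ be the maximum of $g_\Xi$ on $C\cap r\mathbb B$, so that $a\le\varepsilon\psi(r)$. By Lemma 3.1(a), $g_\Theta\le a$ on $C\cap r\mathbb B$ for some $\Theta$ with $|\Theta|\le n+1$. We take $\Theta$ of least cardinality.

If $|\Theta|\le n$, then (a) holds, since concavity gives $g_\Theta(x)\le(\|x\|/r)\,g_\Theta(rx/\|x\|)$ for $\|x\|>r$.

Otherwise, put $U_\xi:=\{x\in C:g_\xi(x)>a\}$ for $\xi\in\Theta$. Any $n$ of these convex sets meet inside $r\mathbb B$, whereas all $n+1$ do not. Helly's theorem, applied to them together with $r\mathbb B$, yields $\bigcap_{\xi\in\Theta}U_\xi=\emptyset$. Thus $g_\Xi\le g_\Theta\le a$ on $C$. This proves the first assertion of (b) and item (i).

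If (ii) fails, then any $n$ of the sets $U_\xi$ also meet inside $A$. By convexity, they meet inside a fixed hyperplane $H$ separating $A$ from $r\mathbb B$. As $\dim H=n-1$, Helly's theorem in $H$ gives a point common to all $n+1$ sets, a contradiction. □

For the lower bounds, we encode a prescribed family of concave functions in a set-valued map. The construction prevents any test point from doing the work of two members of the family.

**Lemma 3.3** *Let $C$ be compact and convex with $\bar x=0\in C$. Let $\gamma_0,\gamma_1,\dots,\gamma_N$ be continuous concave functions on $C$ that vanish at $0$ and satisfy $\gamma_i\le\gamma_0$. There is a map $F$ with compact convex graph and domain $C$ such that:*

*(a) Each $g_\xi$ is a convex combination of $\gamma_0$ and one $\gamma_i$, and each of $\gamma_1,\dots,\gamma_N$ equals some $g_\xi$.*

*(b) If $0\in \mathrm T_p(\psi,\varepsilon')$, there is $I\subset\{1,\dots,N\}$ with $1\le|I|\le p$ such that $\min_{i\in I}\gamma_i\le\varepsilon'\psi(\|\cdot\|)$ on $C$.*

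*Proof* Choose distinct points $\xi^1,\dots,\xi^N\in\Xi$. Take smooth compactly supported functions $\beta_i:\mathbb R^m\to[0,1]$ with $\beta_i(\xi^i)=1$, whose supports are at mutual distance at least $\delta>0$. Let $b:=\max_i\max_C(\gamma_0-\gamma_i)$ and
$$\Gamma(\xi,x):=\gamma_0(x)-\sum_{i=1}^N\beta_i(\xi)\big(\gamma_0(x)-\gamma_i(x)\big),\qquad\Phi(\xi,x):=-M\|\xi\|^2-\Gamma(\xi,x).$$
We take $M>4b/\delta^2$ so large that $\Phi(\cdot,x)$ is concave for every $x\in C$. The function $\Phi(\xi,\cdot)$ is convex. With gradients in the first variable, put
$$y(\eta,x):=\nabla\Phi(\eta,x)+\big(\Phi(\eta,x)-\langle\eta,\nabla\Phi(\eta,x)\rangle\big)e.$$
For $\xi,\eta\in\Xi$, concavity gives $\langle\xi,y(\eta,x)\rangle\ge\Phi(\xi,x)$, with equality if $\eta=\xi$. Let $M'$ bound $\|y(\cdot,\cdot)\|$ on $\Xi\times C$, and define
$$F(x):=\{y\in M'\mathbb B:\langle\xi,y\rangle\ge\Phi(\xi,x)\ \text{for all }\xi\in\Xi\},\qquad x\in C.$$
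The graph of $F$ is compact and convex, and $F_\xi=\Phi(\xi,\cdot)$ on $C$. Hence $g_\xi=\Gamma(\xi,\cdot)$, which proves (a).

For $y\in F(0)$, the function $h_y(\xi):=\langle\xi,y\rangle+M\|\xi\|^2$ is nonnegative on $\Xi$. Evaluating it at the midpoint of $\xi,\eta\in\Xi$, we get
$$\tfrac M4\|\xi-\eta\|^2\le\tfrac12\big(h_y(\xi)+h_y(\eta)\big).$$
So $\{\xi\in\Xi:h_y(\xi)\le b\}$ has diameter less than $\delta$ and meets the support of at most one $\beta_i$. Let $i(y)$ be that index, chosen arbitrarily if there is none. Then
$$\langle\xi,y\rangle-F_\xi(x)=h_y(\xi)+\Gamma(\xi,x)\ge\gamma_{i(y)}(x)\quad\text{for all }\xi\in\Xi,\ x\in C.$$
Indeed, $\Gamma(\xi,\cdot)\ge\gamma_{i(y)}$ when $h_y(\xi)\le b$, and $\Gamma(\xi,\cdot)\ge\gamma_0-b$ always. By (1), part (b) holds with $I=\{i(y):y\in Y\}$, where $Y$ is as in Definition 2.1. □

We will apply this lemma on the sets
$$C_R:=\{x\in\mathbb R^n:\|z(x)\|\le\tau(x)\le R\},\qquad R>0,$$
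where $\bar u:=n^{-1/2}(1,\dots,1)$, $\tau(x):=\langle\bar u,x\rangle$ and $z(x):=x-\tau(x)\bar u$. The coordinates $z_i(x)$ add up to zero. Moreover, $\operatorname{diam}C_R\le2R$ and $\tau(x)\le\|x\|\le2\tau(x)$ on $C_R$.

## 4 Scalarization results

We first allow no loss in the error.

**Theorem 4.1** *Let $\psi$ be a gauge and $\varepsilon>0$. Let $k\in\mathbb N\cup\{+\infty\}$ be the least number of affine functions whose minimum is $\psi$, and put*
$$p^*:=\begin{cases}k(n+1)-1,&\text{if }\psi(0)=0;\\ k(n+1),&\text{if }\psi(0)>0.\end{cases}$$

*(a) If $p\ge p^*$, then $\mathrm Q(\psi,\varepsilon)=\mathrm S_p(\psi,\varepsilon)$ for every convex problem.*

*(b) If $p<p^*$, then $\mathrm Q(\psi,\varepsilon)\ne \mathrm T_p(\psi,\varepsilon)$ for some convex problem.*

*Proof* (a) Write $\psi(t)=\min_j(a_j+b_jt)$, where necessarily $a_j,b_j\ge0$. Apply Lemma 3.1 to each function $u=\varepsilon(a_j+b_j\|\cdot\|)$ and take the union of the resulting sets. If $\psi(0)=0$, then some $a_j$ vanishes and part (b) of that lemma saves one element.

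(b) Replacing $\psi$ by $\varepsilon\psi$, we assume $\varepsilon=1$. If $k=+\infty$, we replace $k$ by an integer so large that the formula for $p^*$ exceeds $p$. There are points $0<t_1<\dots<t_k$ at which $\psi$ is differentiable, with distinct derivatives.

For $j<k$, the function $\psi$ is not affine on $[t_j,t_{j+1}]$. So it has a supporting line $\lambda_j$, at some $s_j\in(t_j,t_{j+1})$, that is parallel to the chord over this interval and strictly above it. Thus $\lambda_j>\psi$ outside $(t_j,t_{j+1})$.

Put $s_0:=0$ and $s_k:=+\infty$. Let $\psi_j$ equal $\psi$ between $s_{j-1}$ and $s_j$, $\lambda_{j-1}$ to the left, and $\lambda_j$ to the right. These functions are concave and satisfy
$$\min_j\psi_j=\psi,\qquad\psi_j(t_i)>\psi(t_i)\ \text{ for } i\ne j,\qquad\psi_j(0)>0\ \text{ for } j\ge2.$$

If $\psi_j(0)>0$, let $V_j$ consist of the $n+1$ vertices of a regular simplex in $\mathbb R^n$ centered at $0$. If $\psi_1(0)=0$, let $V_1$ consist of the $n$ vertices of such a simplex in $\bar u^\perp$, with $V_1=\{0\}$ when $n=1$. The vectors of each $V_j$ add up to zero, and distinct ones have negative inner product.

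Take $R>t_k$ and $L$ with $Lt_j>\psi(t_j)$ for all $j$. On $C_R$, define $\gamma_0:=L\tau$ and the $p^*$ concave functions
$$\gamma_{j,v}(x):=\min\big\{L\tau(x),\ \psi_j(\tau(x))+\delta\langle v,x-t_j\bar u\rangle\big\},\qquad v\in V_j.$$
For small $\delta>0$, they vanish at $0$ and satisfy $\gamma_{j,v}(t_i\bar u)>\psi(t_i)$ for $i\ne j$. Their minimum is at most $\psi(\tau(x))\le\psi(\|x\|)$. So the map given by Lemma 3.3 has $0\in \mathrm Q(\psi,1)$.

We show that no function can be omitted. Fix $(j,v)$ and let $x:=t_j\bar u-\sigma v$ with $\sigma>0$ small. Then $x\in C_R$ and $\|x\|=\tau(x)+O(\sigma^2)$. As $\psi$ is Lipschitz near $t_j$, we get $\psi(\|x\|)=\psi(\tau(x))+O(\sigma^2)$. For $v'\in V_j\setminus\{v\}$, we have
$$\gamma_{j,v'}(x)=\psi(\tau(x))+\delta\sigma|\langle v,v'\rangle|>\psi(\|x\|).$$
For $j'\ne j$, the inequality $\gamma_{j',v'}(x)>\psi(\|x\|)$ holds by continuity. Hence $0\notin \mathrm T_p(\psi,1)$ by Lemma 3.3(b). □

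This obstruction may disappear when the error is increased. To obtain one that does not, we use a second family of examples.

Given $L>0$ and a finite set $W$ of affine functions of $t$ with nonnegative coefficients, we write
$$\mu_W(t):=\min\big(\{Lt\}\cup\{w(t):w\in W\}\big).$$

**Lemma 4.2** *Let $\psi$ be a gauge, $0<\rho\le R$ and $W\ne\emptyset$. Suppose that $\mu_W\le\varepsilon\psi$ on $[0,\rho]$. There is a convex problem with $C=C_R$, all $F_\xi$ being $2L$-Lipschitz on $C$, and $0\in \mathrm Q(\psi,\varepsilon)$, that has the following property.*

*If $0\in \mathrm T_p(\psi,\varepsilon')$, there are sets $W_1,\dots,W_n\subset W$ and a number $\bar t$ with*
$$\text{either}\quad\bar t=R,\ \ \sum_i|W_i|\le p,\qquad\text{or}\quad\bar t=\rho/2,\ \ \sum_i|W_i|\le p-1,$$
*such that, for all $t\in[0,\bar t]$,*
$$\min_i\big(\mu_{W_i}(t)+Lz_i\big)\le2\varepsilon'\psi(t)\quad\text{whenever }z\in\bar u^\perp,\ \|z\|\le t.\tag{2}$$
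*In particular,*
$$\mu_{W_i}\le2n\varepsilon'\psi\ \text{ on }[0,\bar t],\qquad i=1,\dots,n.\tag{3}$$

*Proof* We apply Lemma 3.3 with $\gamma_0:=2L\tau$ to the functions
$$\gamma_{w,i}:=\min\{L\tau,w(\tau)\}+Lz_i\quad(w\in W,\ 1\le i\le n),\qquad\gamma_*:=L\min\{\tau,\rho-\tau\}.$$
They are concave and $2L$-Lipschitz on $C_R$, vanish at $0$, and are bounded above by $\gamma_0$.

If $\tau(x)\ge\rho$, then $\gamma_*(x)\le0$. Otherwise, since some $z_i(x)\le0$,
$$\min_{w,i}\gamma_{w,i}(x)\le\mu_W(\tau(x))\le\varepsilon\psi(\|x\|).$$
Hence $0\in \mathrm Q(\psi,\varepsilon)$.

Suppose that $0\in \mathrm T_p(\psi,\varepsilon')$, and consider the subfamily given by Lemma 3.3(b). Let $W_i$ be the set of those $w$ for which $\gamma_{w,i}$ belongs to it. Put $\bar t:=\rho/2$ if $\gamma_*$ belongs to it, and $\bar t:=R$ otherwise.

Let $x:=t\bar u+z$, with $t$ and $z$ as in (2). The left-hand side of (2) is at most $Lt$, which equals $\gamma_*(x)$ when $t\le\rho/2$. So every member of the subfamily is at least this left-hand side at $x$. As $\psi(\|x\|)\le2\psi(t)$, we obtain (2).

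Finally, fix $i$ and put $a:=\mu_{W_i}(t)\le Lt$. Take $Lz_i=-(n-1)a/n$ and $Lz_j=a/n$ for $j\ne i$. Then $\|z\|\le t$, and the left-hand side of (2) is at least $a/n$. This gives (3). □

Our main choice of data is the following. For $0<s\le\rho$, put
$$L:=\frac{\varepsilon\psi(s)}s,\qquad w_r(t):=\frac\varepsilon3\psi(r)\Big(1+\frac tr\Big),\qquad W:=\{w_r:\ r=2^{-j}\rho\ge s,\ j=0,1,\dots\}.\tag{4}$$
We have $Lt\le\varepsilon\psi(t)$ on $[0,s]$. On $[r/2,r]$ we have $w_r\le\varepsilon\psi$, because $\psi(r)\le2\psi(t)$ and $t\psi(r)/r\le\psi(t)$ there. So the hypothesis of Lemma 4.2 holds.

We now allow a constant loss. The separated scales in the last part of the proof are a standard device for discretizing concave functions (see [2]).

**Theorem 4.3** *Let $\psi$ be a gauge with $\psi(0)=0$, and put*
$$\bar p:=\begin{cases}n,&\text{if $\psi$ is equivalent to }t;\\ 2n+1,&\text{if $\psi$ is equivalent to }\min\{t,1\};\\ +\infty,&\text{otherwise.}\end{cases}$$

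*(a) If $p\ge\bar p$, there is $\Lambda\ge1$ such that $\mathrm Q(\psi,\varepsilon)\subset \mathrm S_p(\psi,\Lambda\varepsilon)$ for every convex problem and every $\varepsilon>0$.*

*(b) If $p<\bar p$, then for all $\Lambda\ge1$ and $\varepsilon>0$ there is a convex problem with $\mathrm Q(\psi,\varepsilon)\not\subset \mathrm T_p(\psi,\Lambda\varepsilon)$.*

*Proof* Both assertions are preserved when $\psi$ is replaced by an equivalent gauge. So (a) follows from Theorem 4.1 with $k=1$ and $k=2$.

For (b), we may scale $F$ and assume $\varepsilon=1$. Put $K:=2n\Lambda$. In each case we choose data for Lemma 4.2, suppose that $0\in \mathrm T_p(\psi,\Lambda)$, and contradict (3).

*First case: $\psi(t)=t$ and $p<n$.* Take $W=\{0\}$, $\rho=R=2$ and $L>K$. Some $W_i$ is empty, and (3) fails at $t=1$.

*Second case: $\psi(t)=\min\{t,1\}$ and $p\le2n$.* Take $L=2K$, $\rho=4K$, $R=4K\rho$ and $W=\{w',w''\}$, where $w'(t)=t$ and $w''(t)=(1+t/\rho)/2$. As $\mu_W(R)>K$, we cannot have $\bar t=R$. So $\bar t=2K$, and some $W_i$ has at most one element. If $w''\notin W_i$, then (3) fails at $t=2K$. If $w'\notin W_i$, it fails at $t=1/(4K)$.

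*Third case: $\bar p=+\infty$.* Then either $\psi(t)/t\to+\infty$ as $t\to0$, or $\psi(t)\to+\infty$ and $\psi(t)/t\to0$ as $t\to+\infty$. In both situations there are $0<t_0<\dots<t_{2p+1}$ with
$$\psi(t_{j+1})>3K\psi(t_j),\qquad\frac{\psi(t_j)}{t_j}>3K\,\frac{\psi(t_{j+1})}{t_{j+1}}.$$
Take the data (4) with $s=t_0$ and $\rho=R=2t_{2p+1}$. For $j\ge1$, we have $Lt_j>K\psi(t_j)$. So (3) provides some $w\in W_1$ with $w(t_j)\le K\psi(t_j)$.

As $|W_1|\le p$, a single $w_r$ does this at three of the points, say $t<t'<t''$. From $\psi(r)\le3K\psi(t)<\psi(t')$ we get $r<t'$. From $\psi(r)/r\le3K\psi(t'')/t''<\psi(t')/t'$ we get $r>t'$, a contradiction. □

**Remark 4.4** 1. For the examples of $\psi$ in [8], Theorems 4.1 and 4.3 give the following numbers.

| $\psi(t)$ | No loss | Constant loss |
|---|---|---|
| $t$ | $n$ | $n$ |
| $t/(1+t)$, $\arctan t$ | $+\infty$ | $2n+1$ |
| $\ln(1+t)$, $t^\alpha$ with $0<\alpha<1$ | $+\infty$ | $+\infty$ |

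2. Theorem 4.3 covers the whole class $\Psi$ of [8], which consists of the continuous nondecreasing subadditive functions vanishing only at $0$. Indeed, for $\psi\in\Psi$, the gauge $\hat\psi(t):=\inf_{r>0}(1+t/r)\psi(r)$ satisfies $\psi\le\hat\psi\le2\psi$.

## 5 Error bounds for power gauges

In this section, $\psi(t)=t^\alpha$ with $0<\alpha<1$, and we omit $\psi$ from the notation. By Theorem 4.3, no fixed number of scalarizations preserves the error up to a constant. We now measure the loss.

A convex problem is *normalized* if $\operatorname{diam}C\le1$ and every $F_\xi$, $\xi\in\Xi$, is $1$-Lipschitz on $C$. Other Lipschitz constants and diameters reduce to this case by scaling. For $p\ge1$, with $k\ge0$ an integer, put
$$\kappa:=\begin{cases}1+k/\alpha,&\text{if }kn<p<(k+1)n;\\ 2+(k-1)/\alpha,&\text{if }p=kn,\end{cases}\qquad\theta:=1-\frac1\kappa.$$
This is the exponent announced in Section 1.

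**Theorem 5.1** *Let $p\ge1$ and $\varepsilon\in(0,1]$.*

*(a) $\mathrm Q(\varepsilon)\subset \mathrm S_p(\varepsilon^\theta)$ for every normalized problem.*

*(b) There is a normalized problem such that $\mathrm Q(\varepsilon)\not\subset \mathrm T_p(\varepsilon')$ for all $0<\varepsilon'<\varepsilon^\theta/(48n)$.*

*Proof* (a) Let $\bar x=0\in \mathrm Q(\varepsilon)$ and $\Lambda:=\varepsilon^{-1/\kappa}\ge1$, so that $\Lambda\varepsilon=\varepsilon^\theta$. We say that $\Theta$ is *good up to* $b$ if
$$g_\Theta(x)\le\Lambda\varepsilon\|x\|^\alpha\quad\text{for all }x\in C\cap b\mathbb B.\tag{5}$$
As $C\subset\mathbb B$, we need a set with at most $p$ elements that is good up to $1$. Define $b_j$ by $b_j^{1-\alpha}=\varepsilon\Lambda^{1+j/\alpha}$. Since $g_\xi(x)\le\|x\|$, every nonempty set is good up to $b_0$.

For $j\ge1$, apply Lemma 3.2 with $r=b_{j-1}\Lambda^{1/\alpha}$. We have
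$$\varepsilon r^\alpha=\Lambda\varepsilon b_{j-1}^\alpha,\qquad r\Lambda^{1/(1-\alpha)}=b_j.$$
So alternative (a) of that lemma gives at most $n$ functionals for which the inequality in (5) holds when $b_{j-1}\le\|x\|\le b_j$. Alternative (b) gives $n+1$ functionals for which it holds whenever $\|x\|\ge b_{j-1}$. By induction, for each $j\ge1$ one of the following exists:

- a set with at most $jn$ elements that is good up to $b_j$;
- a set with at most $jn+1$ elements that is good up to $1$.

If $kn<p<(k+1)n$, then $b_k=1$ and we are done.

Let $p=kn$ and $\rho:=b_{k-1}$, so that $\rho^{1-\alpha}=1/\Lambda$. If $k\ge2$, we may assume that some $\Theta_0$ with $|\Theta_0|\le(k-1)n$ is good up to $\rho$. If $k=1$, we put $\Theta_0:=\emptyset$. It suffices to add $n$ functionals so that the inequality in (5) holds for $\rho\le\|x\|\le1$.

We apply Lemma 3.2 with $r=\rho$. In alternative (a), we get $g_\Theta(x)\le\varepsilon\rho^{\alpha-1}\|x\|\le\Lambda\varepsilon\|x\|^\alpha$ on this range, as required. Suppose that alternative (b) holds. It is then enough to find $\Theta'$ with $|\Theta'|\le n$ and
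$$g_{\Theta_0\cup\Theta'}\le\Lambda\varepsilon\rho^\alpha\quad\text{on }C.\tag{6}$$

If $k\ge2$, the convex set $A:=\{x\in C:g_{\Theta_0}(x)>\Lambda\varepsilon\rho^\alpha\}$ is disjoint from $\rho\mathbb B$. So item (ii) of Lemma 3.2 gives (6).

If $k=1$, item (i) gives a maximizer $x^*\in\rho\mathbb B$ of $g_\Xi$ over $C$. Then $\min_{\xi\in\Xi}(g_\xi(x)-g_\xi(x^*))\le0$ for all $x\in C$. By Lemma 3.1(b), with base point $x^*$ and $u=0$, the same holds with $\Xi$ replaced by a set $\Theta'$ with at most $n$ elements. Hence
$$g_{\Theta'}\le\max_{\xi\in\Theta'}g_\xi(x^*)\le\rho=\Lambda\varepsilon\rho^\alpha\quad\text{on }C,$$
where the equality uses $\rho=b_0$. This is (6).

(b) We apply Lemma 4.2 to the data (4) with $R=1$ and $s=\varepsilon^{1/(1-\alpha)}$, so that $L=1$. We take $\rho=1$ if $n$ does not divide $p$, and $\rho=s^{1/\kappa}$ otherwise. Suppose that $0\in \mathrm T_p(\varepsilon')$ and put $H:=6n\varepsilon'/\varepsilon$. By (3),
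$$\mu_{W_i}(t)\le\tfrac H3\varepsilon t^\alpha\quad\text{on }[0,\bar t].\tag{7}$$
Since $\bar t\ge s/2$, we have $\mu_W(\bar t)\ge\frac\varepsilon3\bar t^{\,\alpha}$. Thus $H\ge1$.

The inequality $t\le\frac H3\varepsilon t^\alpha$ forces $t\le sH^{1/(1-\alpha)}$. Moreover,
$$w_r(t)\le\tfrac H3\varepsilon t^\alpha\ \Longrightarrow\ rH^{-1/\alpha}\le t\le rH^{1/(1-\alpha)}.\tag{8}$$
This interval has measure $\ln H/(\alpha(1-\alpha))$ with respect to $dt/t$. By (7), at most $|W_i|$ such intervals cover the part of $(0,\bar t]$ beyond $sH^{1/(1-\alpha)}$. Therefore
$$\bar t^{\,1-\alpha}\le\varepsilon H^{1+|W_i|/\alpha},\qquad i=1,\dots,n.\tag{9}$$

We distinguish three cases.

- If $kn<p<(k+1)n$, then some $|W_i|\le k$ and $\bar t\ge1/2$. So (9) gives $\varepsilon H^\kappa\ge1/2$.
- If $p=kn$ and $\bar t=1$, then $\mu_W(1)\ge\frac\varepsilon3\rho^{\alpha-1}=\frac\varepsilon3\varepsilon^{-1/\kappa}$. So (7) gives $H\ge\varepsilon^{-1/\kappa}$.
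- If $p=kn$ and $\bar t=\rho/2$, then some $|W_i|\le k-1$. So (9) gives $\varepsilon H^{\kappa-1}\ge\frac12\varepsilon^{1/\kappa}$, where $\kappa-1\ge1$.

In all cases $H\ge\frac12\varepsilon^{-1/\kappa}$, that is, $\varepsilon'\ge\varepsilon^\theta/(12n)$.

It remains to normalize the problem. The map $x\mapsto\frac14F(2x)$ on $\frac12C_1$ defines a normalized problem, for which $0\in \mathrm Q(\varepsilon)$ still holds. If $0\in \mathrm T_p(\varepsilon')$ for this problem, then $0\in \mathrm T_p(4\varepsilon')$ for the original one. The result follows. □

**Remark 5.2** 1. The exponent increases only when $p$ reaches a multiple of $n$ or its successor. For $n=3$, $\alpha=1/2$ and $p=1,\dots,8$, it equals $0,\ 0,\ \frac12,\ \frac23,\ \frac23,\ \frac34,\ \frac45,\ \frac45$.

2. For $p=n$, the exponent is $1/2$ for every $\alpha\in(0,1)$. For $\alpha=1$, in contrast, $n$ scalarizations lose nothing by Theorem 4.1.

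The two bounds of Theorem 5.1 differ by a factor that depends on $n$. Our last result is uniform in the dimension. Its upper bound combines Lemma 3.1 with the usual estimate for the subgradient method [12], in the spirit of the dimension-free Helly theorem of [1].

**Theorem 5.3** *There are $c_1,c_2>0$, depending only on $\alpha$, with the following property. Let $\varepsilon\in(0,1]$ and*
$$N(n,\varepsilon):=\min\{n,\varepsilon^{-2}\}\,\ln\Big(2+\frac1{n\varepsilon^2}\Big).$$

*(a) If $p\ge c_2N(n,\varepsilon)$, then $\mathrm Q(\varepsilon)\subset \mathrm S_p(2\varepsilon)$ for every normalized problem.*

*(b) If $p<c_1N(n,\varepsilon)$, then $\mathrm Q(\varepsilon)\not\subset \mathrm T_p(2\varepsilon)$ for some normalized problem.*

*Proof* (a) Let $\bar x=0\in \mathrm Q(\varepsilon)$ and $r>0$, and put $\nu:=\lceil4r^{2-2\alpha}\varepsilon^{-2}\rceil$. We claim that some $\Theta$ with $|\Theta|\le\min\{n+1,\nu\}$ satisfies
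$$g_\Theta\le\tfrac32\varepsilon r^\alpha\quad\text{on }C\cap r\mathbb B.\tag{10}$$
The bound $n+1$ follows from Lemma 3.1(a).

For the other bound, note that each $g_\xi$ extends to a concave $1$-Lipschitz function on $\mathbb R^n$. Start from $x^1:=0$. Given $x^i\in C\cap r\mathbb B$, choose $\xi_i$ with $g_{\xi_i}(x^i)\le\varepsilon r^\alpha$ and a supergradient $v^i\in\mathbb B$ of $g_{\xi_i}$ at $x^i$. Let $x^{i+1}$ be the projection of $x^i+\eta v^i$ onto $C\cap r\mathbb B$, where $\eta:=r/\sqrt\nu$. For $x\in C\cap r\mathbb B$,
$$\|x^{i+1}-x\|^2\le\|x^i-x\|^2-2\eta\langle v^i,x-x^i\rangle+\eta^2.$$
Summing gives $\sum_{i\le\nu}\langle v^i,x-x^i\rangle\le r\sqrt\nu$. Hence
$$\min_{i\le\nu}g_{\xi_i}(x)\le\varepsilon r^\alpha+r/\sqrt\nu\le\tfrac32\varepsilon r^\alpha,$$
and the claim is proved.

Now let $r_j:=(3/4)^{j/\alpha}$, $j\ge0$. Inequality (10) for $r=r_j$ yields $g_\Theta(x)\le2\varepsilon\|x\|^\alpha$ when $r_{j+1}\le\|x\|\le r_j$. Only the indices with $r_j^{1-\alpha}\ge\varepsilon$ are needed, since the Lipschitz bound covers the remaining points. For these indices $\nu\le5\varepsilon^{-2}q^j$, where $q:=(3/4)^{2(1-\alpha)/\alpha}<1$. So the total number of functionals is at most
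$$5\sum_{j\ge0}\min\{n,\varepsilon^{-2}q^j\}.$$
Splitting this sum at the first $j$ with $\varepsilon^{-2}q^j\le n$, we bound it by $c_2N(n,\varepsilon)$.

(b) If $\varepsilon>1/200$, then $N(n,\varepsilon)$ is bounded by an absolute constant, and the assertion is void for small $c_1$. Otherwise, put $d:=\min\{n,\lfloor(200\varepsilon)^{-2}\rfloor\}\ge1$. Consider the problem from the proof of Theorem 5.1(b), with $\rho=1$ and in dimension $d$. We regard it as a problem in $\mathbb R^n$ with feasible set in $\mathbb R^d\times\{0\}$.

Suppose that its normalization has $0\in \mathrm T_p(2\varepsilon)$. Then (2) holds in dimension $d$ with $L=1$, $\varepsilon'=8\varepsilon$ and $\bar t\ge1/2$. Take $t$ in the interval
$$J:=\big[(34\varepsilon\sqrt d)^{1/(1-\alpha)},\ 1/2\big].$$
Put $a:=17\varepsilon t^\alpha$, so that $2a\sqrt d\le t$, and let $I:=\{i:\mu_{W_i}(t)\ge2a\}$.

If $|I|\ge d/2$, take $z_i=a$ for $i\notin I$ and $z_i=-a(d-|I|)/|I|\ge-a$ for $i\in I$. These coordinates add up to zero and $\|z\|\le t$. The left-hand side of (2) is then at least $a>16\varepsilon t^\alpha$, a contradiction.

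So more than $d/2$ indices satisfy $\mu_{W_i}(t)<2a\le t$. For each of them, some $w_r\in W_i$ has $w_r(t)\le34\varepsilon t^\alpha$. By (8) with $H=102$, each $w_r$ does this on a set of measure at most $\ln102/(\alpha(1-\alpha))$ with respect to $dt/t$. Integrating over $J$ and using $\sum_i|W_i|\le p$, we obtain
$$p\ge\frac{\alpha d}{2\ln102}\,\ln\frac1{68\,\varepsilon\sqrt d}.$$

Finally, $d$ is at least an absolute constant times $\min\{n,\varepsilon^{-2}\}$, and
$$\frac1{68\,\varepsilon\sqrt d}\ge\max\Big\{2,\frac1{68\,\varepsilon\sqrt n}\Big\}.$$
Hence $p\ge c_1N(n,\varepsilon)$ for a suitable $c_1$ depending only on $\alpha$. □
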